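# Weight Normalization in Discrete Time: Convergence and Implicit Regularization for Every Direction Stepsize

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight normalization (WN) writes a weight vector as a scale $g$ times a direction $w/\|w\|$ and trains both. For overparametrized least squares, Wu et al. (2020) showed that the continuous time limit of WN is drawn toward the minimum $\ell_2$ norm solution, provided it starts at a smaller norm and is not trapped at a saddle point. We prove a stronger statement for the algorithm itself, with constant stepsizes and a general feature matrix. The stepsize for $w$ may be *any* positive number, and the stepsize $\gamma$ for $g$ may be anything below the stability threshold of gradient descent. WN then converges from every initialization, and from almost every one it converges geometrically to a global minimum. If the initial scale is below the minimum norm, this limit is within relative distance $e^{-\Omega(1/\gamma)}$ of the minimum norm solution. The constants are free of the dimension and the condition number, and the order in $\gamma$ is optimal.

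## 1 Introduction

An overparametrized model can fit its training data in many ways, and the optimization algorithm decides which fit is returned. In linear least squares, gradient descent (GD) never changes the component of the iterate in the null space of the feature matrix. It therefore finds the minimum norm solution only if that component starts at zero.

Wu et al. (2020) discovered that weight normalization (Salimans and Kingma, 2016) behaves differently. Their main result, Theorem 2.6, concerns the *WN flow*, obtained by sending both stepsizes to zero at a fixed ratio $c$. Either the flow approaches a set of saddle points, or the loss tends to zero. In the second case the null space component of the direction is multiplied by $\exp((g_0^2-g_\infty^2)/2c)$. Vega et al. (2026) extended this picture to convex losses, again in continuous time, assuming that the initial loss is below the loss at the origin.

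Less is known for positive stepsizes. There Wu et al. analyze a projected variant of WN, called rPGD, under a two-stage schedule. They need either orthonormal rows, or a frozen scale that is below the minimum norm by a factor of the condition number. They list the two-stage schedule as a limitation.

Standard discretization estimates do not close this gap. The regularization is strong when $c$ is small, and then one must track an exponentially small quantity over a long horizon. For large stepsizes the iterates need not resemble the flow at all: the loss can increase, the scale can change sign, and the null space component can oscillate and grow.

**Our Contributions.** We analyze the ordinary one-stage WN algorithm for a general feature matrix and every direction stepsize (Theorem 2.5). The iterates always converge. Saddle points attract only a null set of initializations, and all other trajectories converge geometrically.

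We also bound the distance from the limit to the minimum norm solution. When the initial scale is below the minimum norm, this distance is exponentially small in $1/\gamma$, however large the direction stepsize is (Corollary 2.6). For moderate stepsizes we determine the exponent up to an explicit error, which gives a matching lower bound.

Finally, we give iteration counts that are linear in the condition number (Theorem 3.2). They allow any nonzero initial scale below the minimum norm.

### 1.1 Setup

Let $A\in\mathbb R^{m\times d}$ have rank $m<d$, let $y\neq0$, and let $L(x)=\frac12\|Ax-y\|^2$. The extreme eigenvalues of $AA^\top$ are $\lambda_{\max}$ and $\lambda_{\min}$, and $\kappa=\lambda_{\max}/\lambda_{\min}$. The minimum norm solution is $x^*$, and $g^*=\|x^*\|$. We write $x=x^\parallel+x^\perp$ for the decomposition into the row space and the null space of $A$.

**Weight normalization.** Let $h(w,g)=L(gw/\|w\|)$. From $g_0\in\mathbb R$ and $w_0\ne0$, WN iterates
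$$w_{t+1}=w_t-\eta\nabla_wh(w_t,g_t),\qquad g_{t+1}=g_t-\gamma\nabla_gh(w_t,g_t).$$
Put $u_t=w_t/\|w_t\|$, $x_t=g_tu_t$, $r_t=y-Ax_t$ and $q_t=A^\top r_t$. Define
$$a_t=\langle u_t,q_t\rangle,\qquad p_t=q_t-a_tu_t,\qquad b_t=\|w_t\|^2/\eta .$$
Since $p_t\perp w_t$, the updates read
$$g_{t+1}=g_t+\gamma a_t,\qquad w_{t+1}=\|w_t\|\Big(u_t+\frac{g_tp_t}{b_t}\Big),\qquad b_{t+1}=b_t+\frac{g_t^2\|p_t\|^2}{b_t}.\tag{1}$$
The stationary points of $h$ with nonzero loss form the set $\mathcal S=\{(g,w):g=0,\ y^\top Aw=0\}$ (Wu et al., 2020, Lemma 2.3).

## 2 Arbitrary Stepsize Analysis

We work under one condition throughout.

**Condition 2.1 (Stepsizes).** *The stepsize $\eta>0$ is arbitrary, and $0<\gamma\le(2-\sigma)/\lambda_{\max}$ for some $\sigma\in(0,1]$.*

The results are expressed through
$$R=\max\{|g_0|,g^*\},\qquad \theta=\frac{\eta\lambda_{\max}R^2}{\|w_0\|^2},\qquad c=\frac{\gamma\|w_0\|^2}{\eta}.$$
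Thus $\theta$ is the direction stepsize in natural units, and $c$ is the stepsize ratio of Wu et al. when $\|w_0\|=1$. The letters $K$ and $\theta_0$ denote positive constants that *depend only on $\sigma$*. The value of $K$ may change from line to line.

The first difficulty is that the loss does not control the scale, because $u_t$ may lie near the null space. A large scale increases the curvature in $w$, which is of order $g_t^2$, while the effective stepsize is $1/b_t$. The next lemma shows that $g_t^2$ can only grow sublinearly in $b_t$.

**Lemma 2.2 (Growth of the scale).** *For all $t$,*
$$|g_t|\le\max\big\{128R/\sigma^2,\ 17R^{1/5}(\gamma b_t)^{2/5}\big\}.$$

This lets the growth of $\|w_t\|$ stabilize the iteration.

**Lemma 2.3 (Stability).** *For all $t$, $\|w_0\|\le\|w_t\|\le(1+K\theta)\|w_0\|$. Moreover,*
$$\sum_t\gamma a_t^2\le K(1+\theta)\lambda_{\max}R^2,\qquad\sum_tg_t^2\|r_t\|^2<\infty .$$

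The invariant of the flow (Wu et al., 2020, Lemma 2.5) has a discrete counterpart, with an error that does not accumulate in time.

**Lemma 2.4 (Discrete invariant).** *Let $z_t=g_ta_t/b_t$. Then $w_{t+1}^\perp=(1-z_t)w_t^\perp$. If $\theta\le\theta_0$, then for all $t$*
$$u_t^\perp=u_0^\perp\exp\Big(\frac{g_0^2-g_t^2}{2c}+\mathcal E_t\Big),\qquad|\mathcal E_t|\le K\theta\Big(1+\frac{R^2}c\Big).$$

We can now describe the output of the algorithm.

**Theorem 2.5 (WN Solution).** *Assume Condition 2.1. From every initialization, $(g_t,w_t)$ converges to a point $(g_\infty,w_\infty)$, and $\rho:=\|w_\infty\|/\|w_0\|\le1+K\theta$. Either (a) the limit has zero loss and the convergence is geometric, or (b) the limit lies in $\mathcal S$. The initializations $(g_0,w_0)\in\mathbb R\times\mathbb R^d$ leading to (b) have Lebesgue measure zero. In case (a), $x_\infty=\lim x_t$ satisfies the following.*

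- **Part I.** *For every $\eta>0$, with $\ell^2=\max\{g_0^2,\ g^{*2}-R^2/\theta\}$,*
$$\|x_\infty-x^*\|\le|g_\infty|\exp\Big(\frac{\ell^2-g_\infty^2}{2c\rho^2}+K\theta(1+\theta)^4\Big).$$

- **Part II.** *If $\theta\le\theta_0$, then*
$$x_\infty=x^*+g_\infty u_0^\perp\exp\Big(\frac{g_0^2-g_\infty^2}{2c}+\mathcal E\Big),\qquad|\mathcal E|\le K\theta\Big(1+\frac{R^2}c\Big).$$

The proofs are in Appendices A–C. As $\theta\to0$ at fixed $c$, Part II becomes the formula for the flow. Wu et al. print that formula with $g^*$ in place of $g_\infty$. Their invariant gives $g_\infty$, and the two are related by $g_\infty^2=g^{*2}+\|x_\infty-x^*\|^2$.

Since $|g_\infty|\ge g^*$, the unknown limit can be removed from the exponent.

**Corollary 2.6 (Exponentially small bias).** *Suppose $|g_0|<g^*$ and case (a) holds. For every $\eta>0$,*
$$\frac{\|x_\infty-x^*\|}{\|x_\infty\|}\le\exp\Big(K\theta(1+\theta)^4-\frac{\beta}{\gamma\lambda_{\max}}\Big),\qquad\beta=\frac{\min\{\theta(1-g_0^2/g^{*2}),\,1\}}{2(1+K\theta)^2}.$$
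*Suppose also that $\theta\le\theta_0$ and $w_0^\perp\ne0$. Let $\gamma\to0$ through values for which (a) holds, with the data, the initialization and $\eta$ fixed. Then*
$$\limsup\Big|\,2c\log\frac{g^*}{\|x_\infty-x^*\|}-(g^{*2}-g_0^2)\Big|\le K\theta g^{*2}.$$

So slowing down the scale is enough to regularize, and $\eta$ needs no tuning. Because $c$ is proportional to $\gamma$, the second statement shows that the order $1/\gamma$ in the exponent cannot be improved. Theorem 3.1 below gives explicit conditions under which (a) holds for all small $\gamma$.

**A Concrete Example.** Take $A=[1,0]$ and $y=1$, so that $x^*=[1,0]^\top$. GD preserves the second coordinate of $x_0$. For any $\eta$ and almost every initialization with $|g_0|<1$, WN reduces it to $e^{-\Omega(1/\gamma)}$.

The same example shows that the hypotheses are needed. If $w_0=[1,0]^\top$, then $g_t-1=(1-\gamma)^t(g_0-1)$, so convergence from every initialization fails for $\gamma\ge2/\lambda_{\max}$. The point $g=0$, $w=[0,1]^\top$ is fixed, so case (b) occurs. Every solution $[1,s]^\top$ is also fixed, so Corollary 2.6 cannot extend to $|g_0|>g^*$.

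## 3 Finite Time Analysis

For $\theta\le\theta_0$ the loss is monotone, and the rate can be made explicit.

**Theorem 3.1 (Convergence Rate).** *Assume Condition 2.1 and $\theta\le\theta_0$. Let*
$$\underline g^2=\max\Big\{\frac{(\|y\|-\|r_0\|)_+^2}{\lambda_{\max}},\ \ g_0^2-2c\log\frac1{\|u_0^\perp\|}-K\theta(c+R^2)\Big\},$$
*where the second entry is $-\infty$ if $u_0^\perp=0$. Then*
$$L(x_t)\le L(x_0)\exp\Big(-\frac{\eta\lambda_{\min}\min\{c,\underline g^2\}}{K\|w_0\|^2}\,t\Big).$$

The second entry of the maximum gives the discrete version of Theorem 2.7 of Wu et al. Combining the rate with Lemma 2.4 bounds the time needed to approach $x^*$ itself.

**Theorem 3.2 (Complexity for a General Matrix $A$).** *Suppose $0<|g_0|<g^*$, $\|w_0\|=1$ and $w_0^\perp\ne0$. For $\varepsilon\in(0,1/2)$, set*
$$\delta=\min\Big\{\frac{g_0^2}{g^{*2}},\,1-\frac{g_0^2}{g^{*2}}\Big\},\qquad\Lambda=\log\frac4{\varepsilon\delta\|w_0^\perp\|}.$$
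*There are absolute constants $K_0,K$ such that the following holds for the stepsizes*
$$\eta=\frac{\delta}{K_0\lambda_{\max}g^{*2}},\qquad\gamma=\frac{\delta^2}{16K_0\lambda_{\max}\Lambda}.$$

*(a) If both stepsizes stay constant, then $\|x_t-x^*\|\le\varepsilon g^*$ for all $t\ge K\kappa\delta^{-2}\Lambda^2$.*

*(b) If $\gamma$ is raised to $1/\lambda_{\max}$ at time $T_1=\lceil K\kappa\delta^{-2}\log(4/\delta)\Lambda\rceil$, the same bound holds for all $t\ge2T_1$.*

The proofs are in Appendix D. For fixed $\delta$ and $\|w_0^\perp\|$, one-stage WN needs $O(\kappa\log^2(1/\varepsilon))$ iterations. With one change of stepsize it needs $O(\kappa\log(1/\varepsilon))$, the same order as GD started at the origin. For comparison, the rPGD results of Wu et al. assume $AA^\top=I$ (their Theorem 3.2) or a frozen scale $g_0<g^*/(2\kappa)$ (their Proposition 3.3).

## 4 Discussion

**Limitations.** We treat full-batch WN on linear least squares, and do not treat rPGD. For large $\eta$, the geometric rate in Theorem 2.5 depends on the trajectory and is not explicit. The dependence on $\theta$ in Part I has not been optimized. The null set is measured jointly in $(g_0,w_0)$, so for a prescribed $g_0$ or $\|w_0\|$ we exclude case (b) only through Theorem 3.1. The stepsizes in Theorem 3.2 use $g^*$, as do those of Wu et al.

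**Related Work.** The closest papers are Wu et al. (2020) and Vega et al. (2026), discussed in the introduction. The idea of tying the null space component to $g^2$ is due to the former.

*Implicit regularization.* Vega et al. identify the WN flow as a time-warped mirror flow with a radial potential, building on the time-warping technique of Azulay et al. (2021). Our potential in Appendix B is a modified logarithm of the corresponding Bregman divergence. Chou et al. (2023) study the WN flow for diagonal linear networks. Morwani and Ramaswamy (2022) study WN for homogeneous classifiers, and Wei et al. (2025) study it for matrix sensing.

*Convergence of normalization methods.* A recursion like that for $b_t$ underlies WNGrad (Wu et al., 2018). Splitting the trajectory at the time when $b_t$ becomes large is a device from that paper and from Arora et al. (2018). Cai et al. (2019) prove that batch normalized GD converges for every weight stepsize on *under*parametrized least squares. There the scale is automatically bounded and the optimal predictor is unique. Gao et al. (2026) describe loss spikes in the whitened case.

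*Gradient descent with large steps.* Our null set argument is the standard one of Lee et al. (2016), in a form suited to noninvertible maps (Muşat and Boumal, 2025; Crăciun and Ghoshdastidar, 2025). At the edge of stability, GD can converge at only a polynomial rate (MacDonald et al., 2025), so the geometric rate in Theorem 2.5 needs proof. The nearly conserved quantity we use for it is motivated by the self-stabilization mechanism of Damian et al. (2023).

## A One-Step Identities

Replace $(A,y,g,\eta,\gamma)$ by
$$\big(A/\sqrt{\lambda_{\max}},\ \ y/(R\sqrt{\lambda_{\max}}),\ \ g/R,\ \ \eta\lambda_{\max}R^2,\ \ \gamma\lambda_{\max}\big).$$
This maps WN trajectories to WN trajectories, preserves $\theta$, and divides $c$ by $R^2$. We may therefore assume in all proofs that $\lambda_{\max}=R=1$. Then
$$|g_0|,\ g^*,\ \|y\|\le1,\qquad L(x_0)\le2,\qquad\gamma\le2-\sigma,\qquad b_0=1/\theta,\qquad c=\gamma/\theta .$$

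We often drop the time index and mark the next iterate by a prime. Put
$$\Delta=g'-g=\gamma a,\qquad\tau=\|w'\|/\|w\|\ge1,\qquad\mu=\langle u,x^*\rangle,\qquad n=\|u^\perp\|.$$
By (1), $u'=(u+gp/b)/\tau$ and $b'=\tau^2b$. The definitions give
$$g'=(1-\gamma\|Au\|^2)g+\gamma\langle Au,y\rangle,\qquad\text{so}\quad|g'|\le|g|+2,\tag{2}$$
$$\|r\|^2/\kappa\le\|q\|^2=a^2+\|p\|^2\le\|r\|^2\le(1+|g|)^2,\qquad ga=\langle Ax,y-Ax\rangle\le\tfrac14.\tag{3}$$
Since $\langle q,x^*\rangle=\langle r,y\rangle=\|r\|^2+ga$, we have
$$\langle p,x^*\rangle=\|r\|^2+a(g-\mu).\tag{4}$$
Squaring $g'=g+\gamma a$ gives
$$z=\frac{g'^2-g^2}{2\gamma b}-\frac{\gamma a^2}{2b}.\tag{5}$$
Finally, $(g,w)\mapsto(-g,-w)$ maps trajectories to trajectories and preserves $x$, $p$, $b$ and $z$.

## B Proof of Lemma 2.2

Write $k_t=\gamma b_t$, a nondecreasing sequence. Suppose $|g_t|=2D^2$ with $D\ge8/\sigma$. We show that $k_t\ge D^5/200$. This proves the lemma, since $2\cdot200^{2/5}<17$.

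**A crossing of a short interval.** Let $G=D^2$. Let $T\le t$ be the first time with $|g_T|\ge G+D-2$. Let $s$ be the smallest index such that $|g_j|\ge G$ for all $s\le j\le T$. By (2) and $|g_0|\le1$, we have $|g_s|\le G+2$, and $|g_j|\in[G,G+D]$ for $s\le j\le T$.

If $g\in[G,G+D]$, then (2) gives $g'\ge-(1-\sigma)(G+D)-2>-G$. So the sign of $g_j$ is constant on $[s,T]$, and by symmetry we take it positive.

Consider a step $s\le j<T$. Then $|\Delta|\le D$, so (2) gives $\gamma\|Au\|^2g\le D+2$. Since $a^2\le\|Au\|^2\|r\|^2$,
$$\Delta^2\le\frac{D+2}{G}\,\gamma\|r\|^2\le\tfrac12\gamma\|r\|^2.\tag{6}$$
Also $\tau\mu'=\mu+g\langle p,x^*\rangle/b$. Using (4), $|\mu'|\le1$ and $k(\tau-1)\le k'-k$, we get
$$k(\mu'-\mu)\ge\gamma g\|r\|^2+g\Delta(g-\mu)-(k'-k).\tag{7}$$

**The potential.** For $g\in[G,G+D]$, $|\mu|\le1$ and $k>0$, define
$$F_k(g)=\int_G^ge^{(\zeta^2-g^2)/2k}\,d\zeta,\qquad\psi_k(g)=g-F_k(g),$$
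$$f(g,\mu,k)=\frac{g^2}2+k\log\frac{\psi_k(g)-\mu}{G+1}.$$
We have $0\le F_k\le g-G$, so $E:=\psi_k(g)-\mu$ lies in $[G-1,G+D+1]$. From $\partial_gF_k=1-gF_k/k\le1$,
$$k\,\partial_g\psi_k=g(g-\psi_k),\qquad k\,\partial_g^2\psi_k=F_k+g\,\partial_gF_k\le G+2D.\tag{8}$$
In the integral, $(g^2-\zeta^2)/2\le2D^3$. Hence
$$\psi_k-G=\int_G^g\big(1-e^{(\zeta^2-g^2)/2k}\big)\,d\zeta\le D\min\{1,2D^3/k\}\le D\sqrt{2D^3/k}.$$
As $\psi_k$ is nonincreasing in $k$, it follows that
$$\partial_kf\le\log\frac E{G+1}\le\frac{\psi_k-G}G\le\sqrt{2D/k}.\tag{9}$$

**One step at fixed $k$.** Let $\tilde E=\psi_k(g')-\mu'$. Taylor's formula with (8) and (7) gives
$$k(\tilde E-E)\le-g\Delta\cdot E+\tfrac12(G+2D)\Delta^2-\gamma g\|r\|^2+k'-k.$$
By concavity of the logarithm,
$$\begin{aligned}f(g',\mu',k)-f(g,\mu,k)&\le g\Delta+\tfrac12\Delta^2+k(\tilde E-E)/E\\&\le\frac{\frac12(E+G+2D)\Delta^2-\gamma g\|r\|^2+k'-k}E\ \le\ \frac{k'-k}{G-1}.\end{aligned}$$
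The last inequality uses (6) and $E+G+2D\le4G\le4g$.

**Summation.** Let $f_j=f(g_j,\mu_j,k_j)$. Sum the last display over the crossing, and integrate (9) over the changes of $k$. This gives
$$f_T-f_s\le\frac{k_T}{G-1}+2\sqrt{2Dk_T}.$$
On the other hand, $E\ge G-1$ and (9) give
$$f_T\ge\tfrac12(G+D-2)^2-\frac{2k_T}{G-1},\qquad f_s\le\tfrac12(G+2)^2+\sqrt{2Dk_T}.$$
The two quadratic terms differ by at least $(D-4)G\ge D^3/2$. Therefore
$$\tfrac12D^3\le\frac{3k_T}{D^2-1}+3\sqrt{2Dk_T}.$$
If $k_T<D^5/200$, the right side is below $0.32D^3$. So $k_t\ge k_T\ge D^5/200$. ∎

## C Remaining Proofs for Section 2

### C.1 Proof of Lemma 2.3

Since $\langle u,u'\rangle=1/\tau$, we have
$$\|x'-x\|^2=\Delta^2+2gg'(1-1/\tau),$$
$$\langle q,x'-x\rangle=a\Delta-g'a(1-1/\tau)+\frac{gg'\|p\|^2}{b\tau}.$$
Insert these into $L'-L\le-\langle q,x'-x\rangle+\frac12\|x'-x\|^2$, and use $gg'=g^2+g\Delta$ and (1). We obtain
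$$L'-L\le-\frac\sigma2\gamma a^2-\frac{b'-b}\tau+\frac{|g\Delta|\,\|p\|^2}{b\tau}+\Big(1-\frac1\tau\Big)g'(a+g).$$
Now
$$1-\frac1\tau\le1-\frac1{\tau^2}=\frac{b'-b}{b'}=\frac{g^2\|p\|^2}{b^2\tau^2}.$$
By Young's inequality, the third term is at most $\frac\sigma4\gamma a^2+\frac{\gamma\|p\|^2}\sigma\cdot\frac{b'-b}{b'}$.

By (2) and (3), each of the quantities
$$\gamma\|p\|^2/\sigma+|g'(a+g)|,\qquad|g|\,\|q\|,\qquad L$$
is at most $K(1+g^2)$, and hence at most $K(1+b^{4/5})$ by Lemma 2.2. So there is $M=M(\sigma)\ge1$ such that each is at most $M+b/2$ at all times. Since $b/b'\le1/\tau$, we conclude that
$$L'-L\le-\frac\sigma4\gamma a^2-\frac{b'-b}{2\tau}+M\,\frac{b'-b}{b'}.\tag{10}$$

Suppose $b\ge4M$. Then $|g|\|q\|\le3b/4$, so $\tau\le2$ and $|z|\le3/4$. Also $M/b'\le1/(4\tau)$. Thus
$$L'-L\le-\frac\sigma4\gamma a^2-\frac{b'-b}8\qquad\text{whenever }b\ge4M.\tag{11}$$

Set $\theta_0=1/(4M)$ and $b_\infty=\sup_tb_t$. If $\theta\le\theta_0$, then (11) holds at all times, and summing it gives
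$$b_\infty\le b_0+16.\tag{12}$$
If $\theta>\theta_0$, then either $b_\infty\le4M$, or there is a first $T\ge1$ with $b_T\ge4M$. In the latter case (1) gives $b_T\le4M+9M^2\theta$, and (11) gives $b_\infty\le b_T+8L(x_T)\le7b_T$. In all cases $b_\infty/b_0\le(1+K\theta)^2$, which is the bound on $\|w_t\|$. Lemma 2.2 then yields
$$\bar g^2:=\sup_tg_t^2\le K(1+\gamma b_\infty)<\infty.\tag{13}$$

Since $(b'-b)/b'\le\log(b'/b)$, inequality (10) shows that $L-M\log b$ decreases by at least $\sigma\gamma a^2/4$ at each step. Hence $L(x_t)$ converges, and $\sum\gamma a_t^2\le K(1+\theta)$. Finally, $\sum g_t^2\|p_t\|^2\le b_\infty^2$ by (1). With (3) and (13), this gives $\sum g_t^2\|r_t\|^2<\infty$. ∎

### C.2 Proof of Lemma 2.4

Since $q^\perp=0$, we have $p^\perp=-au^\perp$, and (1) gives $w'^\perp=(1-z)w^\perp$. Therefore
$$u_t^\perp=u_0^\perp\sqrt{b_0/b_t}\,\prod_{j<t}(1-z_j).\tag{14}$$
Summing (5) by parts gives, for every $\eta$,
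$$\sum_{j<t}z_j=\frac{g_t^2}{2\gamma b_t}-\frac{g_0^2}{2c}+\sum_{j<t}\frac{g_{j+1}^2}{2\gamma}\Big(\frac1{b_j}-\frac1{b_{j+1}}\Big)-\sum_{j<t}\frac{\gamma a_j^2}{2b_j}.\tag{15}$$

Let $\theta\le\theta_0$. Then $|z_j|\le3/4$, so $|\log(1-z_j)+z_j|\le2z_j^2$. By (12), $1/b_0-1/b_\infty\le16\theta^2$. Using Lemma 2.3, the contributions to $\mathcal E_t$ are bounded as follows.

- The logarithm of the square root in (14) and the last sum in (15) are at most $K\theta$ in absolute value.
- The first sum on the right of (15) is at most $8\bar g^2\theta^2/\gamma$. So is the cost of replacing $g_t^2/(2\gamma b_t)$ by $g_t^2/(2c)$.
- The quadratic terms satisfy $\sum z_j^2\le\bar g^2\theta^2\sum a_j^2\le K\bar g^2\theta^2/\gamma$.

Now $\gamma=c\theta$, and $\bar g^2\le K(1+c)$ by (12) and (13). Hence $|\mathcal E_t|\le K\theta(1+1/c)$. ∎

### C.3 Proof of Theorem 2.5

#### C.3.1 The iterates converge

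By Section C.1, the iterates are bounded, $b_t$ and $L(x_t)$ converge, $a_t\to0$, and $g_tr_t\to0$. So every limit point either has $r=0$, or has $g=0$ and $y^\top Au=a=0$. The losses in the two cases are $0$ and $\|y\|^2/2$. Thus all limit points are of the same type.

Suppose they lie in $\mathcal S$. Then $r_t\to y$, so $\sum g_t^2<\infty$ by Lemma 2.3. We have $p=A^\top y-gA^\top Au-au$. By (1), the component of $w'-w$ orthogonal to $A^\top y$ is $O(g^2+a^2)$, which is summable. The component of $w_t$ along $A^\top y$ tends to zero. So the iterates converge.

Suppose instead that $r_t\to0$. Then $x_t^\parallel\to x^*$, so $g_t^2(1-n_t^2)\to g^{*2}$. In particular $\liminf|g_t|\ge g^*$. Since $g_{t+1}-g_t\to0$, the sign of $g_t$ is eventually constant.

If $n_t=0$ at some time, it stays zero. Otherwise, since $\sum z_t^2<\infty$, the direction of $u_t^\perp$ is eventually constant. Moreover, (14) and (15) show that $\log n_t+g_t^2/(2\gamma b_t)$ has a finite limit $V$. Every limit point $n$ of $n_t$ then lies in $(0,1)$ and solves
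$$\log n+\frac{g^{*2}}{2\gamma b_\infty(1-n^2)}=V.$$
The left side is strictly increasing, so $n_t$ converges. In both cases $g_t$, $u_t^\perp$ and $u_t^\parallel=x_t^\parallel/g_t$ converge, and so does $w_t$.

In the coordinates $\xi=(g/\sqrt\gamma,w/\sqrt\eta)$, WN is GD with unit stepsize on $\frac12\|r(\xi)\|^2$. At a limit with zero loss we have $g_\infty\ne0$. Hence $Dr$ is onto there, and $\sum\|r_t\|^2<\infty$ by Lemma 2.3. Lemma C.1 below, applied after a translation, gives geometric convergence.

#### C.3.2 Case (b) has measure zero

Let $\Phi(\xi)=\xi-\nabla h(\xi)$ be the WN map in these coordinates. At a point of $\mathcal S$, the $w$-block of $\nabla^2h$ vanishes, and the mixed block is a nonzero multiple of $A^\top y$. So $\nabla^2h$ has a negative eigenvalue, and the symmetric matrix $D\Phi$ has an eigenvalue above $1$.

Let $\Pi$ project onto the eigenspaces whose eigenvalues have modulus above $1$. Choose $\alpha>0$ so that these moduli are at least $1+5\alpha$. On a small closed ball around the point, $\Phi$ minus its linearization is $\alpha$-Lipschitz.

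Take two orbits that stay in the ball, and suppose their difference $e$ satisfies $\|(I-\Pi)e\|\le\|\Pi e\|$. Then
$$\|\Pi e'\|\ge(1+3\alpha)\|\Pi e\|,\qquad\|(I-\Pi)e'\|\le(1+2\alpha)\|\Pi e\|.$$
The hypothesis on $e$ persists, so boundedness forces $e=0$. The closed set of points whose orbits stay in the ball therefore meets each translate of the range of $\Pi$ at most once. By Fubini's theorem it is null.

The interiors of countably many such balls cover $\mathcal S$, and every orbit in case (b) eventually stays in one of them. It remains to check that preimages of null sets under $\Phi$ are null. The function $\det D\Phi$ is analytic on the connected set $\{w\ne0\}$. It tends to $1$ when $g$ is fixed, $Aw=0$ and $\|w\|\to\infty$, because $\nabla^2h\to0$ there. So its zero set is null. Off that set $\Phi$ is a local diffeomorphism, and the claim follows.

#### C.3.3 Part I

We have $\|x_\infty-x^*\|=|g_\infty|n_\infty$. If $g_\infty^2\le\ell^2$, the claim follows from $n_\infty\le1$. Otherwise let $s$ be the last time with $g_s^2\le\ell^2$. It exists because $g_0^2\le\ell^2$.

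We first control the overshooting steps $\mathcal B=\{t>s:z_t>1\}$. At such a step we may assume $g>0$, so that $a>b/g$. Since $g^2>\ell^2\ge g^{*2}-b_0$,
$$g^*-g\le\frac{g^{*2}-g^2}{2g}\le\frac{b_0}{2g}<\frac a2.$$
By (3), (4) and $\mu\le g^*\le1$,
$$\|p\|\ge\langle p,x^*\rangle\ge a^2+a(g-g^*)\ge a^2/2.$$
Then (1) gives $b'-b\ge g^2a^4/(4b)=z^4b^3/(4g^2)$, and so $z\le z^4\le4\bar g^2\theta^3(b'-b)$. Both $b_\infty$ and $\bar g^2$ are at most $K(1+\theta)^2/\theta$. Therefore
$$\sum_{t\in\mathcal B}z_t\le K\theta(1+\theta)^4.\tag{16}$$

Next let $\phi_t=g_t^2-\ell^2$, which is positive for $t>s$. For such $t$,
$$\frac{\phi_{t+1}-\phi_t}{b_t}\ge\frac{\phi_{t+1}}{b_{t+1}}-\frac{\phi_t}{b_t}.$$
By (3), $\phi_{s+1}\le g_{s+1}^2-g_s^2\le\gamma/2+\gamma^2a_s^2$. Hence (5) and Lemma 2.3 give
$$\sum_{s<t<T}z_t\ge\frac{\phi_T}{2\gamma b_T}-\frac\theta4-\frac\theta2\sum_{t\ge s}\gamma a_t^2\ge\frac{\phi_T}{2\gamma b_T}-K\theta(1+\theta).\tag{17}$$

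We have $n'\le|1-z|\,n$. Also $|1-z|\le e^{-z}$ for $z\le1$, and $|1-z|\le e^z$ for $z>1$. Since $n_{s+1}\le1$,
$$n_T\le\exp\Big(-\sum_{s<t<T}z_t+2\sum_{t\in\mathcal B}z_t\Big).$$
Insert (16) and (17), let $T\to\infty$, and use $\gamma b_\infty=c\rho^2$.

#### C.3.4 Part II

In case (a), $x_\infty=x^*+g_\infty u_\infty^\perp$. Let $t\to\infty$ in Lemma 2.4. ∎

#### C.3.5 Technical Lemma for Theorem 2.5

The point of the next lemma is that the Hessian at the limit may have the eigenvalue $2$.

**Lemma C.1.** *Let $r:\mathbb R^N\to\mathbb R^m$ be smooth near $0$, with $r(0)=0$ and $Dr(0)$ onto. Let $h=\frac12\|r\|^2$ and $\xi_{t+1}=\xi_t-\nabla h(\xi_t)$. If $\xi_t\to0$ and $\sum\|r(\xi_t)\|^2<\infty$, then $\xi_t\to0$ geometrically.*

*Proof.* Here constants may depend on $r$, and all times are taken large. Let $J=Dr$ and $\Gamma=J(0)J(0)^\top\succ0$. Define the smooth functions of $\xi$
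$$v=\nabla h=J^\top r,\qquad\bar\xi=\xi-v/2,\qquad\omega=(I-\Gamma/2)r.$$
Integrating $J$ along the step gives smooth matrix functions $B,\bar B$, vanishing at $0$, such that
$$r'=(I-\Gamma+B)r,\qquad r(\bar\xi)=\omega+\bar Br,\qquad\omega'=(I-\Gamma)\omega+(I-\Gamma/2)Br.\tag{18}$$
Put
$$\epsilon_T=\sup_{t\ge T}\|\xi_t\|,\qquad N_T=\sum_{t\ge T}\big(\|\omega_t\|^2+\|\xi_t\|^2\|r_t\|^2\big)<\infty.$$

**Step 1: the modes away from the edge.** The vector $\omega$ is orthogonal to $\ker(\Gamma-2I)$. Along any other eigenvector of $\Gamma$, its coordinate obeys $\alpha_{t+1}=\lambda\alpha_t+\nu_t$, with $|\lambda|\ne1$ and $\nu_t=O(\|\xi_t\|\|r_t\|)$. In the $\ell_2$ norm over $t\ge T$, the triangle inequality gives $\big|1-|\lambda|\big|\,\|\alpha\|\le|\alpha_T|+\|\nu\|$. Since $\sum_{t\ge T}\|r_t\|^2\to0$, we get
$$N_T\le C\|\omega_T\|^2+o(\epsilon_T^2).\tag{19}$$

**Step 2: negligible terms.** Call a function $\varphi$ *negligible* if $\sum_{t\ge T}\varphi(\xi_t)$ converges and is $O(N_T+\epsilon_T^3)$. Write $\equiv$ for equality up to negligible functions. The following are negligible:

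1. any function that is $O(\|\omega\|^2+\|\xi\|^2\|r\|^2)$;
2. $\langle\phi,r\rangle$, for smooth $\phi=O(\|\xi\|^3)$;
3. $\langle\phi,\omega\rangle$, for smooth $\phi=O(\|\xi\|^2)$.

Type 1 is immediate. For type 2, let $\chi=(\Gamma-B)^{-\top}\phi$. By (18),
$$\langle\phi,r\rangle=\langle\chi,r\rangle-\langle\chi',r'\rangle+\langle\chi'-\chi,r'\rangle.$$
The first two terms telescope. The last is of type 1, because $\chi'-\chi=O(\|\xi\|^2\|r\|)$.

For type 3, let $\chi=\Gamma^{-1}\phi$. By (18),
$$\langle\phi,\omega\rangle=\langle\chi,\omega\rangle-\langle\chi',\omega'\rangle+\langle\chi'-\chi,\omega'\rangle+\langle\chi,(I-\Gamma/2)Br\rangle.$$
The first two terms telescope. The third is of type 1, because $\chi'-\chi=O(\|\xi\|\|r\|)$ and $\omega'=O(\|\omega\|+\|\xi\|\|r\|)$. The fourth is of type 2.

**Step 3: a nearly conserved quantity.** Let $Q=\|v\|^2+8\|\bar\xi\|^2$, and note that $Q\ge\|\xi\|^2$. Let $e=(v+v')/2$. Then $v'=2e-v$ and $\bar\xi'=\bar\xi-e$, so
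$$Q'-Q=12\|e\|^2-4\langle e,v\rangle-16\langle e,\bar\xi\rangle.$$
By (18), $e=J(0)^\top\omega+O(\|\xi\|\|r\|)$. Hence $\|e\|^2\equiv0$.

Let $H=\nabla^2h(0)$ and $\mathcal T=D^3h(0)$. Expand $v=\nabla h(\bar\xi+v/2)$ and $v'=\nabla h(\bar\xi-v/2)$ around $\bar\xi$. Their difference and their average give, respectively,
$$2e=(2I-H)v-\mathcal T[\bar\xi,v]+O(\|\xi\|^2\|r\|),$$
$$e=\nabla h(\bar\xi)+\tfrac18\mathcal T[v,v]+O(\|\xi\|\|r\|^2).$$

The first formula shows that $(2I-H)v=O(\|\omega\|+\|\xi\|\|r\|)$. Since $H$ is symmetric, $|\langle v,(2I-H)v\rangle|\le C\|(2I-H)v\|^2$, which is of type 1. Thus $2\langle e,v\rangle\equiv-\mathcal T[\bar\xi,v,v]$.

For the second formula, put $\phi=J(\bar\xi)\bar\xi-r(\bar\xi)=O(\|\xi\|^2)$. Then
$$\langle\nabla h(\bar\xi),\bar\xi\rangle=\|r(\bar\xi)\|^2+\langle\phi,\bar Br\rangle+\langle\phi,\omega\rangle,$$
a sum of terms of types 1, 2 and 3. Thus $8\langle e,\bar\xi\rangle\equiv\mathcal T[\bar\xi,v,v]$. The two cubic terms cancel in $Q'-Q$, and so $Q'-Q\equiv0$.

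**Step 4: conclusion.** Since $Q_t\to0$, Step 3 gives $Q_T\le C(N_T+\epsilon_T^3)$. The right side is nonincreasing in $T$, so it also bounds $\epsilon_T^2$. By (19), $\epsilon_T^2\le C\|\omega_T\|^2$ for large $T$. Using (19) again, together with $\|\omega_T\|\le C\epsilon_T$,
$$\Sigma_T:=\sum_{t\ge T}\epsilon_t^2\le CN_T\le C'\epsilon_T^2=C'(\Sigma_T-\Sigma_{T+1}).$$
So $\Sigma_T$ decays geometrically. ∎

### C.4 Proof of Corollary 2.6

Here $g^*=R=1$. We have $g_\infty^2-\ell^2\ge\min\{1-g_0^2,1/\theta\}$ and $c\rho^2\le\gamma(1+K\theta)^2/\theta$. Part I gives the first claim.

As $\gamma\to0$, this bound gives $n_\infty\to0$, so $g_\infty^2=1/(1-n_\infty^2)\to1$. In Part II, subtract $x^*$, take the logarithm of the norm, and multiply by $2c$. Since $c\to0$ and $2c|\mathcal E|\le K\theta(c+1)$, the second claim follows. ∎

## D Proofs for Section 3

### D.1 Proof of Theorem 3.1

By (12), $b_t\le Kb_0$. Then (11), (1) and $\gamma=c/b_0$ give
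$$L'\le L-\frac{\min\{c,g^2\}}{Kb_0}\,\|q\|^2.\tag{20}$$
This inequality is unchanged by the rescaling of Appendix A.

The loss is nonincreasing, so $|g_t|\ge\|Ax_t\|\ge\|y\|-\|r_0\|$. Lemma 2.4 and $n_t\le1$ give
$$g_t^2\ge g_0^2-2c\log(1/n_0)-2c|\mathcal E_t|.\tag{21}$$
Hence $g_t^2\ge\underline g^2$ for all $t$. Now insert $\|q\|^2\ge2L/\kappa$ into (20). ∎

### D.2 Proof of Theorem 3.2

Take $\sigma=1$. After rescaling, $g^*=1$, $\theta=\delta/K_0$ and $c=\delta/(16\Lambda)\le1$. Choose $K_0$ large enough that $\theta\le\theta_0/4$ and, by Lemma 2.4, $2c|\mathcal E_t|\le\delta/4$. Then (21) gives $g_t^2\ge\delta-\delta/8-\delta/4\ge c$, and (20) becomes
$$L'\le L-\gamma\|q\|^2/K.$$

By (13), $\bar g\le K$, so $2L=\langle q,x^*-x\rangle\le K\|q\|$. Thus $L'\le L-\gamma L^2/K$, which gives $L(x_t)\le K/(\gamma t)$. After $K\kappa/\gamma$ steps the loss is at most $1/\kappa$. From then on we use $\|q\|^2\ge2L/\kappa$. For any $0<\alpha\le\delta/4$, this yields
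$$\|x_t^\parallel-x^*\|\le\sqrt\kappa\,\|r_t\|\le\alpha\qquad\text{for all }t\ge(K\kappa/\gamma)\log(1/\alpha).\tag{22}$$

At such times $g_t^2\ge(1-\delta/4)^2\ge g_0^2+\delta/2$. Lemma 2.4 then gives
$$n_t\le e^{-\delta/(8c)}=e^{-2\Lambda}\le\varepsilon/100.$$
Consequently $|g_t|=\|x_t^\parallel\|/\sqrt{1-n_t^2}\le2$, and $\|x_t-x^*\|\le\alpha+2n_t$.

**Case (a).** Take $\alpha=\varepsilon\delta/4$ in (22), and note that $\log(1/\alpha)\le\Lambda$.

**Case (b).** At time $T_1$, (22) holds with $\alpha=\delta/4$. Regard the remaining iterations as a new run with $\gamma=1$. Its parameters satisfy
$$\tilde R\le2,\qquad\tilde\theta\le4\theta\le\theta_0,\qquad\tilde c=b_{T_1}\in[1/\theta,K/\theta].$$
Lemma 2.4 for this run gives $n_t\le e^{K\theta}n_{T_1}$ for $t\ge T_1$, with $K$ independent of $K_0$. So $n_t\le\varepsilon/50$ when $K_0$ is large.

The loss remains nonincreasing. Hence $\|x_t^\parallel-x^*\|\le\delta/4$ and $7/8\le|g_t|\le2$ for all $t\ge T_1$. Applying (20) to the new run gives $L'\le(1-\theta/(K\kappa))L$. After at most $K\kappa\delta^{-1}\log(2/\varepsilon)$ further steps, $\|x_t^\parallel-x^*\|\le\varepsilon/2$. This number is at most $T_1$ if the constant in $T_1$ is large enough. From then on, $\|x_t-x^*\|\le\varepsilon/2+2n_t\le\varepsilon$. ∎
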